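\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\en}{\mathrm{H}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vis}[2]{\|#1\|_{[#2]}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\loss}{loss}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}

\title{Multistable Perception, Repeated Looks, and Visible Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Kong's model of perception, a stable perception is a consensus among agents who hold the components of a stimulus, and information substitutes make it unique. We prove a converse for a binary target, any number of agents, and finite signals with full support, provided the agents take at least two conditionally independent looks. False consensus is then absent exactly when the log-likelihood ratio is additive over the agents. Otherwise Gestalt complexity tends to its maximum as the number of looks grows. Our main theorem concerns structures within a bounded factor of a product distribution. The largest squared disagreement between two stable perceptions reachable with $C$ bits matches the variance of the non-additive part that $C$ bits can detect. The match holds up to constant factors and an overhead depending on the consensus tolerance, uniformly in the alphabets. Hence false consensus is governed by the $L^2$ norm of the non-additive part, and multistability at bounded cost by its cut norm. For stimuli made of many weak independent patches, with probabilities bounded below and bounded additive evidence, we also determine the order of the cost at which multistability appears.
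\end{abstract}

\section{Introduction}

A photograph of a duck has one reading, and the duck--rabbit drawing has two. Kong \cite{kong} proposed to study this difference through communication. Agents hold separate components of a stimulus and write on a shared blackboard. A stable perception is a consensus among them, and it is false if it leaves information unaggregated. If the components are substitutes, meaning independent given the target, every consensus is true \cite{ks,fnw} and perception is monostable. More generally, Kong shows that perception is monostable when the Gestalt complexity, the worst regret of a consensus, is low.

These conditions are sufficient. In the other direction, the link from complements to multistability in \cite{kong} rests on an example. So the question that motivates the model remains open: which relationships among the components make perception multistable?

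One might guess that every departure from substitutes does. The guess fails in two ways. First, some complements are harmless. A noisy AND of two independent bits has no false consensus. Second, a false consensus need not have a rival. If the unaggregated information is too expensive to communicate, all affordable protocols may end at the same false belief.

We show that the first failure is an accident of looking only once. Let the agents observe the same target twice. When they exchange beliefs, they never reveal which of their observations belongs to which look. In the language of perception, they report features without binding them \cite{treisman}. This loses nothing if the log-likelihood ratio is a sum of one term per agent. In every other structure with full support it produces a false consensus. As the number of looks grows, Gestalt complexity either stays at zero or tends to a full bit (Theorem~\ref{thm:zeroone}).

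The second failure is real, and measuring it gives the characterization. Every structure has a canonical additive approximation, which we call the \emph{sum of its parts}. We call the remainder the \emph{interaction}. Our main result (Theorem~\ref{thm:main}) holds for two or more looks at a structure within a bounded factor of a product distribution. Up to constant factors and an overhead depending on the consensus tolerance, it states that
\begin{align*}
\text{multistability at cost } C \;&\asymp\; \text{variance of the interaction that $C$ bits can detect},\\
\text{worst regret of a consensus} \;&\asymp\; \text{total variance of the interaction}.
\end{align*}
The constants depend on the number of agents, the number of looks and the bounded factor, but not on the alphabets. In this class there is therefore only one reason for monostability: no affordable protocol can tell the structure from the sum of its parts. At bounded cost, the criterion is that the interaction has small cut norm.

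We then consider stimuli made of arbitrarily many independent patches, which may be far from any product distribution. Assuming that patch probabilities are bounded below and the additive evidence is bounded, we show that $C$ bits detect, up to a constant, no more than the $C$ strongest patch interactions (Theorem~\ref{thm:patch}). For weak patches this is tight. Multistability thus depends on how concentrated the complementarity is, while regret depends on its total.

Earlier work on agreement and accuracy \cite{aumann,gp,aaronson} gives sufficient conditions for a fixed structure \cite{ks,fnw,collina}, or characterizes the securities that aggregate information under \emph{all} priors \cite{demarzo,ostrovsky}. Here the prior is fixed and the condition is also necessary. Collina et al.\ \cite{collina} and Kearns, Roth and Ryu \cite{krr} show that exchanging predictions competes with additive predictors, and our upper bounds start from their orthogonality argument. Bedaywi et al.\ \cite{bedaywi} design protocols by regularity-based coarsening and give games in which agreement fails although a short protocol succeeds. Our bound for patches adapts the correlation-estimation lower bound of Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps} to several agents and correlated patches. The main new step is the inverse direction, which recovers an additive model from monostability alone.

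\section{The Model and the Sum of the Parts}

\paragraph{Stimulus, Target, and Looks} The target is $W\in\{0,1\}$, with prior $p=\Pr[W=1]\in(0,1)$. There are $n\ge2$ agents, and agent $i$ holds a signal $X_i$ in a finite set $\mathcal S_i$. An information structure $\theta$ consists of $p$ and the laws $P_0,P_1$ of $\X=(X_1,\dots,X_n)$ given $W=0,1$. Throughout, $P_0$ and $P_1$ are positive on $\mathcal S=\prod_i\mathcal S_i$. The ground truth belief is $q^*=\Pr[W=1|\X]$. Information is measured in nats, and $D$ is the KL divergence.

In the \emph{$m$-look structure} $\theta^m$, the target is drawn once and $m$ stimuli are drawn independently from $P_W$. Agent $i$ holds component $i$ of each. This differs from the direct sum in \cite{kong}, where each copy has its own target and its own agents.

\paragraph{Protocols} In a protocol $\Pi$, the contents of the board determine who writes next. That agent writes a bit determined by her signal and the board. Every history is a hyperrectangle. The \emph{cost} of $\Pi$ is the largest number of bits written. We also write $\Pi$ for the final board, and $q_\Pi=\Pr[W=1|\Pi]$ for the global belief. A function of the stimulus has cost at most $C$ if it is a function of the final board of a protocol of cost at most $C$.

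\paragraph{Additive Structures} A function on $\mathcal S$ is \emph{additive} if it has the form $\sum_i u_i(x_i)$. The structure $\theta$ is additive if $\ln(P_1/P_0)$ is. Substitutes are additive. Additive structures may also have correlated signals, provided the correlation enters $P_0$ and $P_1$ through a common factor.

\begin{fact}[Information Projection \cite{csiszar}]\label{fact:proj}
There is a unique distribution of the form $P_+=P_0e^{U}$, with $U=\sum_iu_i$ additive, under which each $X_i$ has the same law as under $P_1$.
\end{fact}

Replacing $P_1$ by $P_+$ gives an additive structure that no single agent can distinguish from $\theta$. We call it the \emph{sum of the parts}. Its ground truth belief $q^+$ satisfies
\[\logit q^+=\logit p+U(\X),\qquad\text{where }\logit z=\ln\tfrac{z}{1-z}.\]
The structure $\theta$ is additive exactly when $P_+=P_1$. By uniqueness, the projection for $\theta^m$ is $P_+^{\otimes m}$, and the same product rule holds for non-identical independent pieces.

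\paragraph{Interaction} We call $\theta$ \emph{$\Lambda$-bounded} if there is a product distribution $\pi$ on $\mathcal S$ such that the densities $f_w=P_w/\pi$ and the odds $p/(1-p)$ lie in $[1/\Lambda,\Lambda]$. Every structure is $\Lambda$-bounded for some $\Lambda$. Independent signals, which are the complements of \cite{ks}, give $\Lambda=1/\lambda$ for any alphabets whenever $q^*\in[\lambda,1-\lambda]$. The \emph{interaction} of $\theta$ is
\[r=(P_1-P_+)/\pi=f_1-e^Uf_0.\]

\paragraph{Visible Complements} Let $\|\cdot\|_2$ be the norm of $L^2(\pi)$. The part of a function $F$ that is visible with $C$ bits is
\[\vis{F}{C}=\max_{\Pi\text{ of cost}\le C}\big\|\E_\pi[F|\Pi]\big\|_2=\max\big\{|\E_\pi[F\psi]|:\ \psi\text{ has cost}\le C,\ \|\psi\|_2\le1\big\}.\]
This seminorm increases with $C$ and equals $\|F\|_2$ for large $C$. The \emph{cut norm} \cite{fk} is $\|F\|_\square=\max_R|\E_\pi[F1_R]|$, where $R$ ranges over hyperrectangles. Membership in a hyperrectangle costs $n$ bits, and a protocol of cost $C$ has at most $2^C$ final boards. Hence
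\begin{equation}\label{eq:cut}
\|F\|_\square\le\vis{F}{n},\qquad \vis{F}{C}^2\le2^C\|F\|_\infty\|F\|_\square.
\end{equation}

\section{Stable Perception on a Budget}

\paragraph{History-based Definitions} We recall the definitions of \cite{kong}. A history $h$ is an $\epsilon$-consensus if $\mi(X_i;W|h)\le\epsilon$ for all $i$, and it is \emph{perfect} if $\epsilon=0$. Its regret is $\mi(\X;W|h)$. The Gestalt complexity $g(\theta,\epsilon)$ is the largest regret of an $\epsilon$-consensus. A stimulus is $(\epsilon,d)$-multistable if it lies in two $\epsilon$-consensuses whose beliefs differ by at least $d$.

\paragraph{Protocol-based Definitions} Those definitions allow arbitrarily rare and expensive histories. For instance, disclosing the whole stimulus always gives a consensus. To speak about typical stimuli and affordable histories, we average over the board, as in \cite{ks}.

\begin{definition}[Multistability and Regret]
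$\Pi$ is an \emph{$\epsilon$-consensus protocol} if $\mi(X_i;W|\Pi)\le\epsilon$ for all $i$. Define
\[M(\theta,C,\epsilon)=\max_{\Pi,\Pi'}\E(q_\Pi-q_{\Pi'})^2,\qquad G(\theta,\epsilon)=\max_\Pi\mi(\X;W|\Pi).\]
The first maximum is over $\epsilon$-consensus protocols of cost at most $C$, run on the same stimulus. It is $0$ if there are none. The second is over all $\epsilon$-consensus protocols.
\end{definition}

By Markov's inequality, a random stimulus is $(\sqrt\epsilon,d)$-multistable with probability at least $M-d^2-2n\sqrt\epsilon$.

\paragraph{Reaching Consensus} Consensus is cheap \cite{aaronson,ks}. We use the following \emph{agreement procedure}. Write $q_{\Pi,i}=\Pr[W=1|\Pi,X_i]$. While some $i$ has $\mi(X_i;W|\Pi)>\epsilon$, extend $\Pi$ by letting the first such agent write whether $q_{\Pi,i}>q_\Pi$. All omitted proofs are in the appendix.

\begin{lemma}\label{lem:agree}
The agreement procedure extends any protocol to an $\epsilon$-consensus protocol with at most $4\epsilon^{-4}$ further bits.
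\end{lemma}

Call a function of the $m$-look stimulus \emph{unbound} if it is unchanged when any one agent permutes her own $m$ observations.

\begin{observation}[Beliefs Do Not Bind]\label{obs:unbound}
In $\theta^m$, the agreement procedure started from the empty board produces an unbound board. So does the standard protocol, in which the agents announce their exact beliefs in turn.
\end{observation}

\begin{proof}
Suppose the current board is unbound. Permuting the looks of all agents simultaneously preserves both the board and the law of $(\X,W)$. So each agent's belief is a symmetric function of her own observations, and so is her next message.
\end{proof}

\begin{example}[A Second Look]\label{exa:and}
Two agents hold independent fair bits $x,y$, and $\Pr[W=1|x,y]=\frac14+\frac12xy$. With one look every perfect consensus is true. Indeed, the full square is not a consensus, and in any smaller rectangle some agent knows both bits.

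With two looks, suppose each agent reports having seen exactly one $1$. This is a perfect consensus with belief $\frac5{14}$. The ground truth belief is $\frac58$ if the two $1$'s came from the same look, and $\frac5{32}$ otherwise.
\end{example}

\section{Impact of Interaction Among Components}

This section shows that with repeated looks, the interaction determines both false consensus and multistability.

\subsection{Non-additive $\Leftrightarrow$ False Consensus}

We begin with an exact statement in the history-based definitions.

\begin{theorem}[Zero--One Law]\label{thm:zeroone}
Let $\theta$ be a finite structure with binary target and full support.
\begin{enumerate}
\item[(a)] If $\theta$ is additive, then $g(\theta^m,0)=0$ for all $m$, and no stimulus is $(0,d)$-multistable for any $d>0$.
\item[(b)] Otherwise $g(\theta^m,0)>0$ for all $m\ge2$, and $g(\theta^m,0)\to\ln2$. For each $d<1$ and all large $m$, some stimulus of $\theta^m$ is $(0,d)$-multistable.
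\end{enumerate}
\end{theorem}

Every non-additive structure contains a block like the one in Example~\ref{exa:and}. Many such blocks hide almost a full bit, and the remaining looks can steer the global belief anywhere.

\subsection{Visible Complements $\Leftrightarrow$ Multistable Perception}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\theta$ be $\Lambda$-bounded with interaction $r$, and let $m\ge2$. There is a constant $K$, depending only on $n,m,\Lambda$, such that for all $C\ge0$ and $\epsilon\in(0,\frac12]$:
\begin{enumerate}
\item[(a)] Every $\epsilon$-consensus protocol for $\theta^m$ of cost at most $C$ satisfies
\[\E(q_\Pi-q^+)^2\le K\big(\vis{r}{C+K\ln(1/\epsilon)}^2+\epsilon\big).\]
The same bound holds for $M(\theta^m,C,\epsilon)$.
\item[(b)] Conversely,
\[M(\theta^m,\,C+K\epsilon^{-5},\,\epsilon)\ \ge\ \vis{r}{C}^2/K-\epsilon.\]
\item[(c)] $\|r\|_2^2/K\le G(\theta^m,0)\le G(\theta^m,\epsilon)\le K(\|r\|_2^2+\epsilon)$. Moreover, the standard protocol has regret at least $\|r\|_2^2/K$ after any number of rounds.
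\end{enumerate}
\end{theorem}

Part (a) also identifies the perception in the monostable case. It is the sum of the parts. Part (c) contrasts with the result that exchanging beliefs aggregates information generically \cite{gp}. With two looks, it fails to do so for every non-additive $\theta$. Example~\ref{exa:and} shows that the assumption $m\ge2$ cannot be dropped.

The core of the theorem is (b). Suppose perception is monostable, and let $L$ be the likelihood ratio of the board produced by the agreement procedure. No affordable continuation moves the belief, so $L$ passes for the true likelihood ratio in every affordable test. The true ratio is a product over the looks. Since $L$ is itself cheap to compute, it must then be close to such a product in $L^2$. But $L$ is also unbound, and an unbound product over the looks has an additive logarithm. This gives an additive model that passes every affordable test.

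\subsection{Monostable $\not\Rightarrow$ True}

Fix $n$, $\Lambda$ and $m\ge2$. Let $\theta_1,\theta_2,\dots$ be $\Lambda$-bounded, with arbitrary alphabets and interactions $r_1,r_2,\dots$. Call the sequence \emph{monostable} if $\lim_{\epsilon\to0}\sup_C\limsup_kM(\theta_k^m,C,\epsilon)=0$, and \emph{accurate} if $\lim_{\epsilon\to0}\limsup_kG(\theta_k^m,\epsilon)=0$.

\begin{corollary}[Cut Norm vs.\ $L^2$ Norm]
The sequence is monostable if and only if $\|r_k\|_\square\to0$. It is accurate if and only if $\|r_k\|_2\to0$.
\end{corollary}

\begin{proof}
The $r_k$ are uniformly bounded by Lemma~\ref{lem:potential}. By \eqref{eq:cut}, $\|r_k\|_\square\to0$ if and only if $\vis{r_k}{C}\to0$ for every $C$. Apply Theorem~\ref{thm:main}.
\end{proof}

The two conditions differ. Let $N$ be an odd prime, let $P_0=\pi$ be uniform on $\mathbb F_N^2$, and let $f_1(x,y)=1+\frac12\chi(x-y)$, where $\chi$ is the quadratic character. Then $r=\frac12\chi(x-y)$. Its $L^2$ norm tends to $\frac12$, while its cut norm is at most $N^{-1/2}$ by the Gauss sum bound. Perception is monostable and false.

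\section{Affordable or Not?}

A rich stimulus has many pieces, and the constant in Theorem~\ref{thm:main} grows with their number. This section gives bounds that do not.

\paragraph{Patches} Let the stimulus consist of $m$ patches that are independent given $W$. Patch $t$ has laws $P_{0,t},P_{1,t}$ on a finite product alphabet, with projection $P_{+,t}$. Agent $i$ holds component $i$ of each patch. We assume that for some $\alpha>0$,
\begin{equation}\label{eq:assume}
P_{w,t}\ge\alpha\ \text{ pointwise},\qquad p\in[\alpha,1-\alpha],\qquad \sum_tD(P_{+,t}\|P_{0,t})\le1/\alpha.
\end{equation}
The last condition says that the additive evidence does not already settle the target. The total interaction is unrestricted. Put $\rho_t^2=D(P_{1,t}\|P_{+,t})$, order the patches so that $\rho_1\ge\rho_2\ge\cdots$, and set $\rho_t=0$ for $t>m$. Define
\[\kappa(C)=\sum_{t\le C}\rho_t^2.\]

\begin{theorem}[Cost of Multistability]\label{thm:patch}
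Under \eqref{eq:assume} there is a constant $K$, depending only on $n,\alpha$, such that for all integers $C\ge0$ and all $\epsilon\in(0,\frac12]$:
\begin{enumerate}
\item[(a)] Every $\epsilon$-consensus protocol of cost at most $C$ satisfies
\[\E(q_\Pi-q^+)^2\le K\big(\kappa(C+\lceil\ln(1/\epsilon)\rceil)+\sqrt\epsilon\big).\]
The same bound holds for $M(\theta,C,\epsilon)$.
\item[(b)] $M\big(\theta,K(C+\epsilon^{-4}),\epsilon\big)\ge\min\{1,\kappa(C)\}/K-K\big(\rho_1^2\epsilon^{-4}+\sqrt\epsilon\big)$.
\item[(c)] Every protocol has regret at least $\min\{1,\kappa(m)\}/K-2\E(q_\Pi-q^+)^2$.
\end{enumerate}
\end{theorem}

Suppose all patches have interaction $\rho$, with $m\rho^2\ge1$. Let $\rho\to0$ and then $\epsilon\to0$. With $o(\rho^{-2})$ bits, all stable perceptions coincide and all are false. With a suitable constant times $\rho^{-2}$ bits, perception is multistable.

\paragraph{An Optimization View} Kong \cite{kong} evaluates a protocol by $\mi(\Pi;W)-\beta\en(\Pi)$ and regards false consensus as a poor local optimum. For diffuse complements, leaving it gains almost nothing. Write $\loss(q)=-\E[W\ln q+(1-W)\ln(1-q)]$.

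\begin{corollary}\label{cor:opt}
Under \eqref{eq:assume} there is $K=K(n,\alpha)$ such that if $0<\rho_1\le1/K$ and $\beta\ge K\rho_1^2$, then every protocol satisfies
\[\mi(\Pi;W)-\beta\en(\Pi)\le\en(W)-\loss(q^+)+K\rho_1^2\ln(1/\rho_1).\]
\end{corollary}

Thus no protocol's net value noticeably exceeds the accuracy of the sum of the parts, even when the whole stimulus nearly determines $W$.

\section{Conclusion and Discussion}

For a binary target and a bounded structure observed at least twice, perception is monostable exactly when the structure cannot affordably be told from the sum of its parts. Regret measures all of the interaction, and multistability measures the portion that communication can reach.

Three limitations suggest further work. We have not treated larger targets. The constants in Theorem~\ref{thm:main} deteriorate as $\Lambda$ grows, so deterministic targets are not covered. Finally, the patches in Theorem~\ref{thm:patch} are independent given the target. An extension to Markov random fields would bring the model closer to natural images.

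\appendix

\section{Basic Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
Suppose $\mi(X_i;W|\Pi)>\epsilon$, and let $d=\E|q_{\Pi,i}-q_\Pi|$. The binary entropy function $\en$ is concave and satisfies $|\en(a)-\en(b)|\le\en(|a-b|)$. Hence
\[\epsilon<\E[\en(q_\Pi)-\en(q_{\Pi,i})]\le\en(d)\le2\sqrt d.\]
The new bit reveals the sign of $q_{\Pi,i}-q_\Pi$, so the new global belief $q'$ satisfies $\E|q'-q_\Pi|=d$. The variance of the global belief therefore grows by $\E(q'-q_\Pi)^2\ge d^2>\epsilon^4/16$. This variance never exceeds $\frac14$.
\end{proof}

\begin{lemma}\label{lem:potential}
The summands in Fact~\ref{fact:proj} can be chosen with $\|u_i\|_\infty\le\max u_i-\min u_i\le2\|U\|_\infty$. If $f_0,f_1\in[1/\Lambda,\Lambda]$, then $\max u_i-\min u_i\le4\ln\Lambda$.
\end{lemma}

\begin{proof}
Since $\E_{P_0}e^U=1$, we have $\sum_i\min u_i\le0\le\sum_i\max u_i$. So we can shift the $u_i$ by constants that sum to zero until $\min u_i\le0\le\max u_i$ for each $i$. The ranges of the $u_i$ have lengths summing to $\max U-\min U$, which gives the first claim.

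Equality of the marginals reads
\[e^{u_i(x_i)}\,\E_\pi\big[f_0e^{\sum_{j\ne i}u_j}\,\big|\,x_i\big]=\E_\pi[f_1|x_i].\]
As $\pi$ is a product, $e^{u_i(x_i)}\E_\pi e^{\sum_{j\ne i}u_j}$ lies in $[\Lambda^{-2},\Lambda^2]$ for every $x_i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:zeroone}}

(a) Let $R$ be a perfect consensus of $\theta^m$. The two laws $Q_w=P_w^{\otimes m}(\cdot|R)$ give each agent's signal the same distribution, and $\ln(Q_1/Q_0)$ is additive on $R$. Thus
\[D(Q_1\|Q_0)+D(Q_0\|Q_1)=\sum(Q_1-Q_0)\ln(Q_1/Q_0)=0.\]
So $q^*$ is constant on $R$ and equals the global belief.

(b) Let $\ell=\ln(P_1/P_0)$. A function on a product set is additive if all its mixed second differences vanish. So there are two agents, two values $0,1$ for each, and fixed values for the other agents, for which the odds ratios
\[o_w=\frac{P_w(00)P_w(11)}{P_w(01)P_w(10)}\]
satisfy $o_0\ne o_1$.

\emph{Blocks.} For $N\ge2$, let $B_N$ be the hyperrectangle of $N$ looks in which each of the two agents sees one $1$ and $N-1$ zeros, and the others see their fixed values. By symmetry, each agent's signal is uniform on her side of $B_N$ under both values of $W$. Also
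\[P_w^{\otimes N}(B_N)=N\,P_w(10)P_w(01)P_w(00)^{N-2}\,(o_w+N-1).\]
Given $B_N$ and $W=w$, the two $1$'s coincide with probability $o_w/(o_w+N-1)$, which depends on $w$. Any product of blocks and single points, on disjoint sets of looks, is a perfect consensus. Its regret is positive if it contains a block. Hence $g(\theta^m,0)>0$ for $m\ge2$.

\emph{Steering the belief.} Fix $z\in\mathbb R$, $\tau>0$ and an integer $k$. We claim that for all large $m$, some such product contains $k$ copies of $B_2$ and has log-odds within $\tau$ of $z$.

Replacing the $N$-look point $(10,01,00,\dots,00)$ by $B_N$ changes the log-odds by $s=\ln\frac{o_1+N-1}{o_0+N-1}\ne0$. Choose $N$ with $|s|\le\tau$. Let $b=\|\ell\|_\infty$ and $J=\lceil2b/|s|\rceil$. Start with $k$ copies of $B_2$ and $J$ copies of this point. Since $\ell$ takes both signs, we can fill each remaining look with a point that moves the log-odds in the direction of $z-Js/2$. For large $m$ we end within $b$ of that value. Now replace the $J$ points by $B_N$ one at a time. The log-odds pass through $z$ in steps of size $|s|$, which proves the claim.

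\emph{Conclusion.} Take $z=0$ and $\tau$ small. As $k\to\infty$, the coincidences in the $k$ copies of $B_2$ determine $W$ with error tending to zero. So the regret comes arbitrarily close to its upper bound $\ln2$.

For multistability, take $z$ very negative. Choose a stimulus $\x$ in the product for which every copy of $B_2$ has the coincidence outcome that favors $W=1$. Its ground truth log-odds are at least $ck-O(1)$ for some $c>0$, with both constants independent of $k$ and $m$. The product and $\{\x\}$ are perfect consensuses containing $\x$, with beliefs arbitrarily close to $0$ and $1$. \qed

\section{Proof of Theorem~\ref{thm:main}}

In this section $K$ depends only on $n,m,\Lambda$ and may change from line to line. ``Bounded'' means bounded by such a constant. On $m$ looks, $\E_\pi$ and $\|\cdot\|_2$ refer to $\pi^{\otimes m}$.

The law of the stimulus has density in $[1/K,K]$, so its $L^2$ norm is equivalent to $\|\cdot\|_2$. All beliefs lie in $[1/K,1-1/K]$, including $q^+$ by Lemma~\ref{lem:potential}. Differences of beliefs, of log-odds and of likelihood ratios are therefore comparable. An additive function with bounded summands can be computed within $\epsilon$ at cost $K\ln(1/\epsilon)$, by rounding each summand.

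\subsection{Three Lemmas}

\begin{lemma}[One Look at a Time]\label{lem:hybrid}
If $F,F'$ are bounded functions on $\mathcal S$ and $\psi:\mathcal S^m\to\mathbb R$ has cost at most $C$, then
\[\big|\E_\pi[(F^{\otimes m}-F'^{\otimes m})\psi]\big|\le K\vis{F-F'}{C}\|\psi\|_2.\]
\end{lemma}

\begin{proof}
Write the difference as $\sum_tF^{\otimes(t-1)}\otimes(F-F')\otimes F'^{\otimes(m-t)}$. In term $t$, fix all looks except the $t$-th. The resulting section of $\psi$ has cost at most $C$. Apply the definition of $\vis{\cdot}{C}$, average over the fixed looks, and use Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Unbound Products Are Additive]\label{lem:bind}
Let $m\ge2$. Let $A:\mathcal S\to[1/K,K]$, and let $L:\mathcal S^m\to[1/K,K]$ be unbound. Then there is an additive $V$ with bounded summands such that
\[\|A-e^V\|_2\le K\|A^{\otimes m}-L\|_2.\]
\end{lemma}

\begin{proof}
Let $a=\ln A$ and $\delta=\|A^{\otimes m}-L\|_2$. The sum of $a$ over the looks is within $K\delta$ of $\ln L$. Exchanging agent $i$'s observations in the first two looks $y,y'$ preserves both $\pi^{\otimes m}$ and $L$. Therefore
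\begin{equation}\label{eq:swap}
\big\|a(y)+a(y')-a(y'_i,y_{-i})-a(y_i,y'_{-i})\big\|_2\le K\delta.
\end{equation}
Let $a=\sum_{T\subseteq[n]}a_T$ be the orthogonal Efron--Stein decomposition under $\pi$ \cite{es}. Here $a_T$ depends only on the coordinates in $T$ and has mean zero in each of them. In \eqref{eq:swap}, the terms with $i\notin T$ or $T=\{i\}$ cancel. So $a$ may be replaced there by $b_i=\sum_{T\ni i,\,|T|\ge2}a_T$.

The function $b_i$ has conditional mean zero given $y_i$, and also given $y_{-i}$. The four terms are thus orthogonal, and $2\|b_i\|_2\le K\delta$. Put $V=\sum_{|T|\le1}a_T$. Its summands are bounded, and $\|a-V\|_2^2\le\sum_i\|b_i\|_2^2\le K\delta^2$. The claim follows because the exponential is Lipschitz on bounded intervals.
\end{proof}

\begin{lemma}[Stability of the Projection]\label{lem:stable}
If $V$ is additive with bounded summands and $C\ge K\ln(1/\epsilon)$, then
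\[\vis{r}{C}\le K\big(\vis{f_1-e^Vf_0}{C}+\sqrt\epsilon\big).\]
Taking $C$ large and $\epsilon\to0$ gives $\|r\|_2\le K\|f_1-e^Vf_0\|_2$.
\end{lemma}

\begin{proof}
Let $\delta=\vis{f_1-e^Vf_0}{C}$ and $\varphi=V-U$. Since $\varphi$ is additive and $P_1,P_+$ have the same marginals, $\E_\pi[r\varphi]=0$. Also, $\varphi$ is uniformly within $\epsilon$ of a function of cost at most $C$. Hence
\[\|\varphi\|_2^2/K\le\E_\pi[f_0(e^V-e^U)\varphi]=\E_\pi[(e^Vf_0-f_1)\varphi]\le\delta\|\varphi\|_2+K\epsilon.\]
So $\|\varphi\|_2\le K(\delta+\sqrt\epsilon)$. Finally, $\vis{r}{C}\le\delta+\|f_0(e^V-e^U)\|_2\le\delta+K\|\varphi\|_2$.
\end{proof}

\subsection{Part (a)}

Write $q=q_\Pi$ and $\logit q^+=\logit p+\sum_iv_i$, where $v_i$ is the sum of $u_i$ over agent $i$'s observations. Let $\psi=\logit q^+-\logit q$. Then
\begin{equation}\label{eq:split}
\|\psi\|_2^2/K\le\E[(q^+-q)\psi]=\E[(W-q)\psi]-\E[(W-q^+)\psi].
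\end{equation}

\emph{The first term is controlled by consensus.} Let $\bar v_i=\E_\pi[v_i|\Pi]$. Since $W-q$ is orthogonal to functions of the board,
\[\E[(W-q)\psi]=\sum_i\E[(q_{\Pi,i}-q)(v_i-\bar v_i)].\]
Pinsker's inequality gives $\E(q_{\Pi,i}-q)^2\le\epsilon/2$. Under $\pi$, the agents' signals are independent on each hyperrectangle, so
\[\sum_i\|v_i-\bar v_i\|_2^2=\E_\pi\Var_\pi(\psi|\Pi)\le\|\psi\|_2^2.\]
The first term is thus at most $K\sqrt\epsilon\|\psi\|_2$.

\emph{The second term is controlled by the visible interaction.} From $(1-p)P_0^{\otimes m}q^+=pP_+^{\otimes m}(1-q^+)$ we get
\[\E[(W-q^+)\psi]=p\,\E_\pi\big[\big(f_1^{\otimes m}-(e^Uf_0)^{\otimes m}\big)(1-q^+)\psi\big].\]
The function $(1-q^+)\psi$ is uniformly within $K\epsilon$ of a function of cost $C'=C+K\ln(1/\epsilon)$. By Lemma~\ref{lem:hybrid}, this term has absolute value at most $K\vis{r}{C'}\|\psi\|_2+K\epsilon$.

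Now \eqref{eq:split} gives $\|\psi\|_2^2\le K(\vis{r}{C'}^2+\epsilon)$, which is the first claim. The bound on $M$ follows by the triangle inequality. \qed

\subsection{Part (b)}

Let $C_1=C+K_1\epsilon^{-5}$, where $K_1=K_1(n,m,\Lambda)$ is large enough for the cost requirements below. Put $M=M(\theta^m,C_1+8\epsilon^{-4},\epsilon)$ and $\delta=\sqrt M+\sqrt\epsilon$. It suffices to show that $\vis{r}{C_1}\le K\delta$.

Let $\Pi_0$ be the agreement procedure started from the empty board. Define $L(\x)=P_1^{\otimes m}(h)/P_0^{\otimes m}(h)$, where $h=\Pi_0(\x)$. Then $L$ takes values in $[1/K,K]$, has cost at most $4\epsilon^{-4}$, and is unbound by Observation~\ref{obs:unbound}.

\emph{Step 1: $L$ passes every affordable test.} Let $\psi$ have cost at most $C_1$. Let $\Pi_1$ run $\Pi_0$ and then compute $\psi$. Let $\Pi_2$ extend $\Pi_1$ by the agreement procedure. Both $\Pi_0$ and $\Pi_2$ are $\epsilon$-consensus protocols of cost at most $C_1+8\epsilon^{-4}$. The three beliefs form a martingale, so
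\[\E(q_{\Pi_1}-q_{\Pi_0})^2\le\E(q_{\Pi_2}-q_{\Pi_0})^2\le M.\]
If $L_1$ is the likelihood ratio of the board of $\Pi_1$, then $\|L_1-L\|_2\le K\sqrt M$. Since $\psi$ is a function of that board,
\begin{equation}\label{eq:test}
\big|\E_\pi[(f_1^{\otimes m}-Lf_0^{\otimes m})\psi]\big|=\big|\E_\pi[(L_1-L)f_0^{\otimes m}\psi]\big|\le K\sqrt M\,\|\psi\|_2.
\end{equation}

\emph{Step 2: a model for one look.} Define $A(y)=\E[L(y,Z)]$ with $Z\sim P_0^{\otimes(m-1)}$. Applying \eqref{eq:test} to tests that depend only on the first look gives
\begin{equation}\label{eq:one}
\vis{f_1-Af_0}{C_1}\le K\sqrt M.
\end{equation}
Apply Lemma~\ref{lem:hybrid} to $f_1$ and $Af_0$, and combine the result with \eqref{eq:test}. For every $\psi$ of cost at most $C_1$ we obtain
\begin{equation}\label{eq:weak}
\big|\E_\pi[(L-A^{\otimes m})f_0^{\otimes m}\psi]\big|\le K\sqrt M\,\|\psi\|_2.
\end{equation}

\emph{Step 3: $L$ is close to a product.} Let $N=\lceil1/\epsilon\rceil$ and $\hat A=\frac1N\sum_{j\le N}L(\cdot,z_j)$. For independent samples $z_j$ of $Z$, the expectation of $\|\hat A-A\|_2^2$ is at most $K/N$. Fix $z_1,\dots,z_N$ with $\|\hat A-A\|_2\le K\sqrt\epsilon$.

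The function $\psi=L-\hat A^{\otimes m}$ is computed by $mN+1$ runs of $\Pi_0$, so its cost is at most $C_1$. It is within $K\sqrt\epsilon$ of $L-A^{\otimes m}$ in $L^2$. By \eqref{eq:weak},
\[\|\psi\|_2^2/K\le\E_\pi[f_0^{\otimes m}\psi^2]\le K\delta\|\psi\|_2.\]
Hence $\|\psi\|_2\le K\delta$, and so $\|L-A^{\otimes m}\|_2\le K\delta$.

\emph{Step 4: the model is additive.} Lemma~\ref{lem:bind} gives an additive $V$ with bounded summands and $\|A-e^V\|_2\le K\delta$. By \eqref{eq:one}, $\vis{f_1-e^Vf_0}{C_1}\le K\delta$. Lemma~\ref{lem:stable} now gives $\vis{r}{C_1}\le K\delta$. \qed

\subsection{Part (c)}

The regret of a protocol is the expected KL divergence between the beliefs $q^*$ and $q_\Pi$. It therefore lies between $2\E(q^*-q_\Pi)^2$ and $K\E(q^*-q_\Pi)^2$. We have $\E(q^*-q^+)^2\le K\|r\|_2^2$. Together with part (a) and $\vis{r}{C}\le\|r\|_2$, this gives the upper bound.

For the lower bound, let $\Pi$ have an unbound board, with likelihood ratio $L$ and regret $\delta^2$. Then $\|(f_1/f_0)^{\otimes m}-L\|_2\le K\delta$. Lemma~\ref{lem:bind} with $A=f_1/f_0$, followed by Lemma~\ref{lem:stable}, gives $\|r\|_2\le K\delta$.

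This applies to the standard protocol by Observation~\ref{obs:unbound}. It also applies when each agent announces the multiset of her observations. That protocol ends in perfect consensus, because each agent's belief is a symmetric function of her observations. Hence $G(\theta^m,0)\ge\|r\|_2^2/K$. \qed

\section{Proofs of Theorem~\ref{thm:patch} and Corollary~\ref{cor:opt}}

Here $K$ depends only on $n,\alpha$. We write $P^\Pi$ for the law of the board when the stimulus has law $P$, and $\en_1$ for entropy given $W=1$.

\subsection{Estimates for the Patches}

Each patch alphabet has at most $1/\alpha$ points. So Lemma~\ref{lem:potential} applies with uniform $\pi$ and $\Lambda=1/\alpha$, and gives $P_{+,t}\ge a:=\alpha^{4n+1}$. For distributions bounded below by $a$, the KL divergence, the squared $\ell^1$ distance and the squared sup norm of the log-ratio agree up to factors $K$.

Let $d_t=D(P_{+,t}\|P_{0,t})$. The summands of patch $t$ satisfy $|u_{i,t}|\le K\sqrt{d_t}$. Since $P_{1,t}$ and $P_{+,t}$ have the same marginals, the means of $u_{i,t}$ given $W=1$ and given $W=0$ differ by at most $Kd_t$. Let $v_i=\sum_tu_{i,t}$, so that $\logit q^+=\logit p+\sum_iv_i$. By \eqref{eq:assume}, for any prior,
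\begin{equation}\label{eq:var}
\Var(v_i)\le K,\qquad\Var(v_i|W=1)\le K,\qquad0\le\E\Big[\sum_iv_i\Big|W=1\Big]=\sum_td_t\le K.
\end{equation}

\subsection{Weak Interactions Are Hard to See}

\begin{lemma}\label{lem:sdpi}
If $k\ge0$ and $\rho_{k+1}\le a/9$, then every protocol satisfies
\[D(P_1^\Pi\|P_+^\Pi)\le\kappa(k)+144\,n\,a^{-2}\rho_{k+1}^2\,\en_1(\Pi).\]
\end{lemma}

\begin{proof}
Steps 3 and 4 follow the approach of \cite{hlps}, with the embedding of \cite{br}. Put $\delta=\rho_{k+1}/a\le\frac19$.

\emph{Step 1: reduction to nearly uniform patches.} For $t>k$, write
\[P_{+,t}=(P_{+,t}-a)+a,\qquad P_{1,t}=(P_{+,t}-a)+(a+P_{1,t}-P_{+,t}).\]
By Pinsker's inequality, $|P_{1,t}-P_{+,t}|\le\delta a$. So these are mixtures with the same weights and the same first component. The second component of $P_{+,t}$ is uniform. That of $P_{1,t}$ has density in $[1-\delta,1+\delta]$ with respect to the uniform law, and has uniform marginals.

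Reveal the first $k$ patches, which contribute divergence $\kappa(k)$. For each other patch, reveal its mixture component, and also its value if that component is the first. This contributes no divergence. By the chain rule, and because conditioning does not increase entropy on average, it remains to prove
\[D(P^\Pi\|Q^\Pi)\le144\,n\,\delta^2\,\en(\Pi)\]
when $Q$ is uniform and $P$ is a product of patches with uniform marginals and densities in $[1-\delta,1+\delta]$. All information quantities below are computed under $P$.

\emph{Step 2: reduction to two parties.} We have $D(P\|Q)=\sum_i\en(X_i)-\en(\X)$. Given any board, $Q$ is still a product over the agents. So the expected conditional divergence given the board is at least $\sum_i\en(X_i|\Pi)-\en(\X|\Pi)$. By the chain rule,
\[D(P^\Pi\|Q^\Pi)\le\sum_i\mi(X_i;\Pi)-\mi(\X;\Pi)=\sum_i\ \sum_{h:\ i\text{ does not write}}\Pr[h]\,\mi(X_i;b_h|h).\]
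Here $b_h$ is the bit written at history $h$. The equality uses $\mi(\X;b_h|h)=\mi(X_j;b_h|h)$ for the writer $j$.

Fix $i$, and regard $Y=X_i$ and $Z=X_{-i}$ as the inputs of two parties. Every two-party protocol, with or without private coins, satisfies
\begin{equation}\label{eq:leak}
\mi(Y;Z)-\mi(Y;Z|\Pi)=\sum_{h:\ Y\text{ writes}}\Pr[h]\,\mi(Z;b_h|h)+\sum_{h:\ Z\text{ writes}}\Pr[h]\,\mi(Y;b_h|h),
\end{equation}
since the left side equals $\mi(Y;\Pi)+\mi(Z;\Pi)-\mi(Y,Z;\Pi)$. It therefore suffices to bound \eqref{eq:leak} by $144\delta^2\en(\Pi)$.

\emph{Step 3: one patch.} Suppose there is a single patch, and allow private coins. At a history $h$, the law of $(Y,Z)$ is proportional to $\mu(y)\nu(z)$ times a factor in $[1-\delta,1+\delta]$, for some distributions $\mu,\nu$. Hence
\[\big|\Pr[z|y,h]-\nu(z)\big|\le3\delta\nu(z),\qquad\Pr[z|h]\ge\nu(z)/2.\]
If the holder of $Y$ writes $b$, then
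\[\big|\Pr[z|b,h]-\Pr[z|h]\big|\le3\delta\,\nu(z)\,\|P_{Y|b,h}-P_{Y|h}\|_1.\]
Bound the KL divergence by the $\chi^2$ divergence and apply Pinsker's inequality. This gives
\[\mi(Z;b_h|h)\le36\delta^2\,\mi(Y;b_h|h)=36\delta^2\big(\mi(Z;b_h|h)+\mi(Y;b_h|Z,h)\big).\]
As $36\delta^2\le\frac12$, we get $\mi(Z;b_h|h)\le72\delta^2\mi(Y;b_h|Z,h)$. The same holds with the parties exchanged. Summing in \eqref{eq:leak} yields
\begin{equation}\label{eq:single}
\mi(Y;Z)-\mi(Y;Z|\Pi)\le72\delta^2\big(\mi(Y;\Pi|Z)+\mi(Z;\Pi|Y)\big).
\end{equation}

\emph{Step 4: many patches.} Let $(Y_t,Z_t)$ be patch $t$, and let $T_t=(Y_{<t},Z_{>t})$. Independence and the chain rule give
\[\mi(Y;Z)=\sum_t\mi(Y_t;Z_t),\qquad\mi(Y;Z|\Pi)\ge\sum_t\mi(Y_t;Z_t|\Pi,T_t).\]
Given $T_t$, the two parties can privately sample $Y_{>t}$ and $Z_{<t}$ respectively. So $\Pi$ becomes a private-coin protocol for patch $t$, and \eqref{eq:single} applies to it. By independence of the patches,
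\[\sum_t\mi(Y_t;\Pi|Z_t,T_t)\le\sum_t\mi(Y_t;\Pi|Y_{<t},Z)=\mi(Y;\Pi|Z)\le\en(\Pi),\]
and symmetrically for $Z$. Thus \eqref{eq:leak} is at most $144\delta^2\en(\Pi)$.
\end{proof}

\subsection{From Indistinguishability to Perception}

\begin{lemma}\label{lem:loss}
For every protocol $\Pi$ and $\epsilon\in(0,\frac12]$, there is a protocol $\Pi'$ with $\en_1(\Pi')\le\en_1(\Pi)+K\ln(1/\epsilon)$ and
\[\loss(q^+)-\loss(q_\Pi)\le p\,D(P_1^{\Pi'}\|P_+^{\Pi'})+n\epsilon.\]
\end{lemma}

\begin{proof}
Let $\Pi'$ run $\Pi$ and then have each agent announce $\lfloor v_i/\epsilon\rfloor$. By \eqref{eq:var}, this integer has variance at most $K\epsilon^{-2}$ given $W=1$, and hence entropy at most $K\ln(1/\epsilon)$.

Let $\tilde q$ be the belief given the board of $\Pi'$, computed with $P_+$ in place of $P_1$. It is an average of $q^+$ over a hyperrectangle on which $\logit q^+$ varies by at most $n\epsilon$. The log loss is $1$-Lipschitz in the log-odds, so $\loss(q^+)\le\loss(\tilde q)+n\epsilon$. Also $\loss(q_\Pi)\ge\loss(q_{\Pi'})$.

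Finally, $\loss(\tilde q)-\loss(q_{\Pi'})$ is the expected divergence between the two conditional laws of $W$ given $\Pi'$. It is at most the divergence between the two joint laws of $(W,\Pi')$, which equals $pD(P_1^{\Pi'}\|P_+^{\Pi'})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patch}]
(a) Let $k=C+\lceil\ln(1/\epsilon)\rceil\ge1$. If $\rho_{k+1}>a/9$, then $\kappa(k)\ge1/K$ and the claim is trivial. Otherwise, Lemmas~\ref{lem:sdpi} and~\ref{lem:loss} and the inequality $k\rho_{k+1}^2\le\kappa(k)$ give
\[\loss(q^+)-\loss(q_\Pi)\le K\kappa(k)+n\epsilon.\]
Identify a belief with its Bernoulli law. Expanding the losses gives
\[\E D(q_\Pi\|q^+)=\loss(q^+)-\loss(q_\Pi)+\E[(W-q_\Pi)(\logit q^+-\logit q_\Pi)].\]
The last term equals $\sum_i\E[(q_{\Pi,i}-q_\Pi)(v_i-\E v_i)]$. By consensus, Pinsker's inequality and \eqref{eq:var}, it is at most $K\sqrt\epsilon$. Pinsker's inequality on the left side now proves the first claim, and the triangle inequality bounds $M$. This argument holds for every prior $p\in(0,1)$ with the same $K$.

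(b) Let $\xi_t=\ln(P_{1,t}/P_{+,t})$ and $R=\sum_{t\le C}\xi_t$. Define $q^{(C)}$ by $\logit q^{(C)}=\logit q^++R$. We first show that
\begin{equation}\label{eq:far}
\E(q^{(C)}-q^+)^2\ge\min\{1,\kappa(C)\}/K.
\end{equation}
Condition on $W=1$, which has probability at least $\alpha$. The $\xi_t$ are independent, with $\rho_t/K\le\|\xi_t\|_\infty\le K\rho_t$. Each $\xi_t$ either vanishes or takes both signs, so $\Var\xi_t\ge\rho_t^2/K$. It follows that $\E R^2\ge\kappa(C)/K$ and $\E R^4\le K(\E R^2)^2$. By the Paley--Zygmund inequality, $R^2\ge\kappa(C)/K$ with probability at least some $c=c(n,\alpha)>0$. By \eqref{eq:var}, $|\logit q^+|\le K$ with probability at least $1-c/2$. On the intersection of these events, $|q^{(C)}-q^+|\ge\min\{1,|R|\}/K$. This proves \eqref{eq:far}.

Let $\Pi$ be the agreement procedure started from the empty board. By (a),
\[\E(q_\Pi-q^+)^2\le K(\rho_1^2\epsilon^{-4}+\sqrt\epsilon).\]
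Let $\Pi'$ disclose the first $\min\{C,m\}$ patches, at cost at most $KC$, and then run the agreement procedure of the conditional structure. That structure consists of the remaining patches with an updated prior, and the sum of its parts has belief $q^{(C)}$. Since (a) holds for every prior,
\[\E(q_{\Pi'}-q^{(C)})^2\le K(\rho_1^2\epsilon^{-4}+\sqrt\epsilon).\]
Both are $\epsilon$-consensus protocols. The triangle inequality and \eqref{eq:far} prove (b).

(c) The regret is at least $2\E(q^*-q_\Pi)^2\ge\E(q^*-q^+)^2-2\E(q_\Pi-q^+)^2$. Since $q^*=q^{(m)}$, the claim follows from \eqref{eq:far}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Apply Lemma~\ref{lem:loss} with $\epsilon=\rho_1^2$ and Lemma~\ref{lem:sdpi} with $k=0$. Since $p\,\en_1(\Pi)\le\en(\Pi)$, we get
\[\loss(q^+)-\loss(q_\Pi)\le K\rho_1^2\big(\en(\Pi)+\ln(1/\rho_1)\big).\]
The claim follows from $\mi(\Pi;W)=\en(W)-\loss(q_\Pi)$.
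\end{proof}

\end{document}
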